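# Sum-of-Nonconvex Optimization with Polylogarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

KatyushaX minimizes a strongly convex average of $n$ smooth nonconvex functions with $\widetilde O(n+n^{3/4}\sqrt\kappa)$ component gradients, whereas deterministic methods need $\Omega(n\sqrt\kappa)$. We ask how many random bits this gain costs.

In dimension $d$, we attain the KatyushaX bound, up to an arbitrarily small power of $nd\kappa$, with only $\mathrm{polylog}(nd\kappa)$ random bits per digit of accuracy. The main tool is a three-line recursion that erases a solver's randomness from its output *without computing a full gradient*. We also show that some dependence on $d$ is unavoidable. If the indices come from an $r$-bit seed, then in dimension $\mathrm{poly}(2^r,n,\kappa)$ the speed-up over Nesterov's method is at most $\widetilde O(r+1)$.

## 1 Introduction

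Sum-of-nonconvex optimization underlies accelerated stochastic methods for PCA, SVD and finding local minima. It is the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

where each $f_i$ is $L$-smooth and possibly nonconvex, and $f$ is $\sigma$-strongly convex. Let $\kappa=L/\sigma$. Algorithms start at the origin, and $x$ is an *$\varepsilon$-solution* if $\|x-x^*\|\le\varepsilon\|x^*\|$.

Allen-Zhu's KatyushaX [1] solves (1.1) with $T_{\mathsf{grad}}=\widetilde O(n+n^{3/4}\sqrt\kappa)$ component gradients. Nesterov's method uses $\widetilde O(n\sqrt\kappa)$, and in high dimension no deterministic method does better [13]. The saving is therefore paid for with randomness, and KatyushaX draws a fresh index at every step.

> *How many random bits does the speed-up really require?*

### 1.1 Known Approaches

**Limited independence.** The analysis in [1] uses only the mean and variance of each mini-batch. Pairwise independent batches of size $\sqrt n$ thus bring the cost down to $\widetilde O(\sqrt n+n^{1/4}\sqrt\kappa)$ bits.

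**Generators for small space.** Nisan's generator [11] needs a seed at least as long as the memory of the algorithm, which here is at least $d$.

**Rounding.** Saks and Zhou [12] reuse the seed of an estimator by randomly shifting and rounding its output. Hoza and Klivans [6] answer $t$ adaptive queries in $\mathbb R^d$ with one seed and $O(t\log(d+1))$ further bits, while multiplying the error by $O(d)$. Both costs are too large here. There are at least $\sqrt\kappa$ rounds, and a batch of size $b<n$ has error of order $b^{-1/2}$, which is too coarse to round when $d\ge n$.

**Subsampling.** With convex components, one can minimize a regularized subsample to high precision and round its unique minimizer. In (1.1), a subsample need not be convex.

### 1.2 Our Main Results

Let $N=nd\kappa$, which we assume exceeds an absolute constant. We use exact real arithmetic with the floor function.

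**Theorem 1.** *For every $\alpha\in[1/\log\log N,\,1]$ and $\varepsilon\le 1/2$, there is an algorithm that finds an $\varepsilon$-solution of (1.1) with probability at least $4/5$, using*

$$T_{\mathsf{grad}}=N^{O(\alpha)}\big(n+n^{3/4}\sqrt\kappa\big)\log\frac1\varepsilon\qquad\text{and}\qquad(\log N)^{O(1/\alpha)}\log\frac1\varepsilon\ \text{ random bits in total.}$$

A constant $\alpha$ gives polylogarithmically many bits. The smallest $\alpha$ gives overhead $N^{o(1)}$ with $2^{O((\log\log N)^2)}\log\frac1\varepsilon$ bits. We know of no earlier method for (1.1) that beats $n\sqrt\kappa$ by a polynomial factor with $N^{o(1)}$ bits.

The dimension does not appear in the guarantee of KatyushaX, but it has to appear here. Call an algorithm *$r$-seeded* if its sequence of indices is a function of $r$ random bits alone. Its query points and output may depend arbitrarily on the values and gradients received, and on unlimited extra randomness. The algorithm of Theorem 1 is seeded by its own bits.

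**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose $\kappa\ge2$, $n\ge C\log\kappa$, $\sqrt\kappa\ge C(r+1)\log^{3/2}\kappa$ and $d\ge(2^rn\kappa)^C$. Any $r$-seeded algorithm that finds a $\frac14$-solution of every instance of (1.1) with probability at least $1/2$ has*

$$T_{\mathsf{grad}}\ge\frac{n\sqrt\kappa}{C(r+1)\log^{5/2}\kappa}.$$

For example, take $\kappa=n$ large and $n^{4C}\le d\le 2^{n^{0.005}}$. Then even a speed-up of $n^{0.01}$ needs a seed of $\Omega(\log d)$ bits.

*Remark 1.1.* We do not determine the optimal power of $\log N$, or whether the factor $N^{O(\alpha)}$ is needed. Theorem 2 does not cover algorithms that choose their indices from the gradients they observe.

### 1.3 Our Side Results

**(1) Upper and lower smoothness.** Theorem 1 needs only

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.\tag{1.2}$$

If each $f_i$ is $\ell_1$-upper and $\ell_2$-lower smooth with $\ell_2\ge\ell_1$, then the variance of these gradient differences is at most $\ell_1\ell_2\|x-y\|^2$ [1, Lemma 3.4]. So (1.2) holds with $L^2=2\ell_1\ell_2$, and we keep the $(\ell_1\ell_2)^{1/4}$ dependence of KatyushaX.

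**(2) Parallelism.** The gradients are computed in $N^{O(\alpha)}\sqrt\kappa\log\frac1\varepsilon$ sequential batches.

### 1.4 Other Related Works

The bound $n+n^{3/4}\sqrt\kappa$ is optimal for linear-span methods under (1.2) [14].

Our proof uses several known ingredients. The snapshot update is that of SARAH [10], and nested snapshots appear in [15]. Accelerating an inexact proximal step is the idea of APPA and Catalyst [4, 8]. Rounding in order to reuse a seed is from [12]. The lower bound builds on Nesterov's chain [9] and the random rotation of [13].

Algorithms whose output is nearly independent of their coins or samples are studied as pseudodeterministic [5] or reproducible [2, 7]. What we add is the recursion of Section 3, which reaches this property at a small power of the dimension, and the link function of Lemma 5.1.

### 1.5 Roadmap

Section 2 sets up proximal tasks. Section 3 shows how to erase a solver's randomness. Section 4 adds momentum and proves Theorem 1. Section 5 proves Theorem 2, with one lemma deferred to Appendix A.

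## 2 Preliminaries

For a random vector $Z$, write $[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2}$. This is a norm.

In Sections 2–4 we assume that $n$ is a power of two. Adding zero components and rescaling the others achieves this, keeps $f$ unchanged, and at most doubles $L^2$ in (1.2). We then normalize $L=1$.

### 2.1 Batches

A *batch* $B$ of size $b<n$ is the multiset $\{a+a'l\}$, where $l$ ranges over $b$ fixed elements of the field $\mathbb F_n$ and $a,a'$ are uniform. It costs $2\log_2n$ bits. A batch of size $b\ge n$ means all of $[n]$.

Let $f_B$ be the average over $B$, and let $\xi_B=\nabla f_B-\nabla f$. Pairwise independence and (1.2) give the following.

**Fact 2.1.** *If $(z,z')$ is independent of $B$, then $[\![\xi_B(z)-\xi_B(z')]\!]\le[\![z-z']\!]/\sqrt b$.*

### 2.2 Proximal Tasks

The map $R_\lambda(w)=\arg\min_z\{f(z)+\frac\lambda2\|z-w\|^2\}$ is 1-Lipschitz because $f$ is convex.

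A *$\lambda$-task* is a pair of vectors $\mathcal T=(p,v)$. We call $p$ its *snapshot*, and define its *center*, *solution* and *radius* by

$$w=v+\nabla f(p)/\lambda,\qquad z^*=R_\lambda(w),\qquad D=\|p-z^*\|.$$

The algorithm knows $p$ and $v$, but usually not $w$. The optimality condition reads $v-p=z^*-p+(\nabla f(z^*)-\nabla f(p))/\lambda$, so

$$D\le\|v-p\|\le(1+1/\lambda)D.\tag{2.1}$$

**Definition 2.2.** A randomized map $S$ is an *$\eta$-solver* for $\lambda$-tasks if $[\![S(\mathcal T)-z^*]\!]\le\eta D$ for every fixed task $\mathcal T$.

To move the snapshot to a point $q$, we set

$$\mathtt{Move}_B(\mathcal T,q)=\Big(q,\ v+\frac{\nabla f_B(p)-\nabla f_B(q)}{\lambda}\Big).$$

The new task has center

$$w'=w+\big(\xi_B(p)-\xi_B(q)\big)/\lambda.\tag{2.2}$$

## 3 Erasing the Randomness of a Solver

Fix $\lambda>0$, an integer $k\ge1$, and $\eta\le\min\{\frac1{100},\frac1{10k}\}$. Let $S$ be any $\eta$-solver.

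---
**Algorithm 1** $S_j(\mathcal T)$. For $j=1$, return $S(\mathcal T)$. For $j>1$:

1. $q\leftarrow S_{j-1}(\mathcal T)$.
2. $\mathcal T'\leftarrow\mathtt{Move}_B(\mathcal T,q)$, for a batch $B$ of size at least $(\eta\lambda)^{-2}$.
3. Return $S_{j-1}(\mathcal T')$.

---

Thus $S_k$ makes $2^{k-1}$ calls to $S$ and draws $2^{k-1}-1$ batches, all with independent randomness. Let $\overline S_k$ be the same procedure, with the same batches, in which every call to $S$ returns the exact solution of its task.

For a task $(p,v)$ and a power of two $M$, define coordinatewise

$$\mathtt{Round}(z)=\gamma\lfloor z/\gamma+\tau\rfloor,\qquad\gamma=\frac{\eta\|v-p\|}{(1+1/\lambda)\sqrt d}.$$

Here one shift $\tau$, uniform in $\{0,\frac1M,\dots,\frac{M-1}M\}$, serves all coordinates. If $v=p$, then $\mathtt{Round}$ returns $p$.

The batches and the shift together form the *key*. The *ideal solver* is

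$$I(\mathcal T;\mathrm{key})=\mathtt{Round}\big(\overline S_k(\mathcal T)\big).$$

**Theorem 3.1.** *With a uniformly random key, $I$ is a $3\eta$-solver. Moreover, for every task,*

$$\Pr\big[\mathtt{Round}(S_k(\mathcal T))\ne I(\mathcal T;\mathrm{key})\big]\le\frac{d(1+1/\lambda)(9\eta)^k}{\eta}+\frac dM,$$

*where the probability is over the key and the coins of $S$.*

**Interpretation.** The ideal solver does not involve $S$. So with high probability the rounded output is determined by the task and a short key, however many coins $S$ used. The output is still only $O(\eta)$-accurate, but nearly all of its error now comes from the key.

### 3.1 Proof Details

We first show that the recursion preserves accuracy, and that its second call works at a smaller scale.

**Lemma 3.2.** *Each $S_j$ and $\overline S_j$ is a $2\eta$-solver, and the radius $D'$ of $\mathcal T'$ satisfies $[\![D']\!]\le4\eta D$.*

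*Proof.* The exact solver is an $\eta$-solver, so it suffices to treat $S_j$. By induction, $[\![q-z^*]\!]\le2\eta D$. Fact 2.1 and (2.2) give $[\![w'-w]\!]\le\eta(1+2\eta)D$. The same bound holds for $[\![R_\lambda(w')-z^*]\!]$, and hence $[\![D']\!]\le4\eta D$. Applying the induction hypothesis conditionally on $\mathcal T'$,

$$[\![S_j(\mathcal T)-z^*]\!]\le2\eta\cdot4\eta D+\eta(1+2\eta)D\le2\eta D.\qquad\square$$

Next, the exact recursion depends only weakly on its snapshot.

**Lemma 3.3.** *Let $j\le k$, and run $\overline S_j$ on two tasks with the same batches. If their snapshots are at distance $\Delta_p$ and their centers are at distance $\Delta_w$, then the outputs differ in $[\![\cdot]\!]$ by at most $3\eta\Delta_p+c_j\Delta_w$, where $c_j=(1+5\eta)^{j-1}\le2$.*

*Proof.* For $j=1$ this is the Lipschitz property of $R_\lambda$. Assume it for $j<k$, and consider $\overline S_{j+1}$. The two points $q$ differ by $\Delta_q\le3\eta\Delta_p+c_j\Delta_w$. By Fact 2.1 and (2.2), the new centers differ by at most $\Delta_w+\eta(\Delta_p+\Delta_q)$. The outputs therefore differ by at most

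$$3\eta\Delta_q+c_j\big(\Delta_w+\eta\Delta_p+\eta\Delta_q\big)\le5\eta\Delta_q+2\eta\Delta_p+c_j\Delta_w\le3\eta\Delta_p+c_{j+1}\Delta_w.\qquad\square$$

The main step combines these two lemmas. It uses no stability of $S$ itself. This matters because our $S$ will be a momentum method, and such methods can be exponentially unstable [3].

**Lemma 3.4.** *For $j\le k$, we have $[\![S_j(\mathcal T)-\overline S_j(\mathcal T)]\!]\le(9\eta)^jD$.*

*Proof.* The case $j=1$ holds by definition. For the step from $j$ to $j+1$, let $q=S_j(\mathcal T)$ and $\bar q=\overline S_j(\mathcal T)$. Let $\mathcal T'$ and $\overline{\mathcal T}'$ be the corresponding moved tasks. Their centers differ by $(\xi_B(\bar q)-\xi_B(q))/\lambda$. Thus

$$\begin{aligned}
[\![S_j(\mathcal T')-\overline S_j(\overline{\mathcal T}')]\!]
&\le[\![S_j(\mathcal T')-\overline S_j(\mathcal T')]\!]+[\![\overline S_j(\mathcal T')-\overline S_j(\overline{\mathcal T}')]\!]\\
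&\overset{①}{\le}(9\eta)^j[\![D']\!]+(3\eta+2\eta)[\![q-\bar q]\!]
\overset{②}{\le}(9\eta)^{j+1}D.
\end{aligned}$$

Step ① applies the induction hypothesis and Lemma 3.3 conditionally on the two tasks. It then uses Fact 2.1, since $B$ is independent of $(q,\bar q)$. Step ② uses Lemma 3.2 and the induction hypothesis again. □

*Proof of Theorem 3.1.* Rounding moves a point by at most $\gamma\sqrt d\le\eta D$, by (2.1). Together with Lemma 3.2, this gives the first claim.

The second claim is trivial if $v=p$. Otherwise, two reals at distance $t$ round differently with probability at most $t/\gamma+1/M$ over $\tau$. So two vectors $z,\bar z$ round differently with probability at most $\sqrt d\|z-\bar z\|/\gamma+d/M$. Take expectations, and use Lemma 3.4 and $D\le\|v-p\|$. □

## 4 Acceleration

We build solvers for smaller and smaller $\lambda$, each from the previous one. Theorem 3.1 lets all calls at the same level share one random string.

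### 4.1 The Core Lemma

Let $K\ge2$, $\beta=1/K$ and $\mu=K^2\lambda$. Suppose $\eta\le\beta^2/100$, and let $I$ be a $3\eta$-solver for $\mu$-tasks.

---
**Algorithm 2** $\mathtt{Accel}^I(p,v)$, for a $\lambda$-task $(p,v)$.

Start with $x=u=p$. Repeat the following $J=\lceil8K\ln(1/\eta)\rceil$ times, then return $x$.

1. $y\leftarrow(x+\beta u)/(1+\beta)$.
2. Form the $\mu$-task $\mathcal U=(p,\ \beta^2v+(1-\beta^2)y)$.
3. Draw a batch $B$ of size at least $(24/(\eta\lambda))^2$.
4. $g\leftarrow y-I(\mathtt{Move}_B(\mathcal U,y))$, with fresh randomness for $I$.
5. $x\leftarrow y-g$ and $u\leftarrow(1-\beta)u+\beta y-g/\beta$.

---

**Lemma 4.1.** *$\mathtt{Accel}^I$ is an $\eta$-solver for $\lambda$-tasks.*

*Proof.* Consider the scaled Moreau envelope

$$F(y)=\min_z\Big\{\frac{f(z)+\frac\lambda2\|z-w\|^2}{\mu-\lambda}+\frac12\|z-y\|^2\Big\}.$$

It is 1-smooth and $\beta^2$-strongly convex, with minimizer $z^*$. Its gradient is $y-R_\mu(\beta^2w+(1-\beta^2)y)$, and the argument of $R_\mu$ is exactly the center of $\mathcal U$.

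*The gradient error.* The move perturbs this center by at most $c=\frac{\eta\beta^2}{24}[\![y-p]\!]$ in $[\![\cdot]\!]$. Since $\|\nabla F(y)\|\le\|y-z^*\|$,

$$[\![g-\nabla F(y)]\!]\le3\eta\big([\![y-z^*]\!]+c\big)+c\le4\eta[\![y-z^*]\!]+\frac{\eta\beta^2D}{12}.\tag{4.1}$$

*An exact step.* Let $\Psi=F(x)-F(z^*)+\frac{\beta^2}2\|u-z^*\|^2$ and $\bar u=(1-\beta)u+\beta y$. Suppose first that $g=\nabla F(y)$. Smoothness, strong convexity and the identity $y-x=\beta(u-y)$ give

$$F(x^+)\le(1-\beta)F(x)+\beta F(z^*)+\beta\langle g,\bar u-z^*\rangle-\tfrac{\beta^3}2\|y-z^*\|^2-\tfrac12\|g\|^2.$$

Also,

$$\tfrac{\beta^2}2\|u^+-z^*\|^2=\tfrac{\beta^2}2\|\bar u-z^*\|^2-\beta\langle g,\bar u-z^*\rangle+\tfrac12\|g\|^2.$$

Adding these and using convexity of $\|\cdot\|^2$ yields $\Psi^+\le(1-\beta)\Psi$.

*The actual step.* The function $\sqrt{F-F(z^*)}$ is $\frac1{\sqrt2}$-Lipschitz. So an error $e$ in $g$ changes $\sqrt{\Psi^+}$ by at most $\|e\|$. Moreover, $x$, $u$ and $y$ all lie within $K\sqrt{2\Psi}$ of $z^*$. By (4.1),

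$$[\![\sqrt{\Psi^+}]\!]\le\Big(1-\frac\beta2+4\sqrt2\,\eta K\Big)[\![\sqrt\Psi]\!]+\frac{\eta\beta^2D}{12}\le\Big(1-\frac\beta4\Big)[\![\sqrt\Psi]\!]+\frac{\eta\beta^2D}{12}.$$

Initially $\sqrt\Psi\le D$, so after $J$ steps $[\![\sqrt\Psi]\!]\le(\eta^2+\eta\beta/3)D$. Hence $[\![x-z^*]\!]\le\sqrt2(K\eta^2+\eta/3)D\le\eta D$. □

### 4.2 One Random String per Level

For a large absolute constant $c_0$, set

$$K=\lceil(\log N)^{1/\alpha}\rceil,\qquad\eta=\frac{N^{-2\alpha}}{100},\qquad k=\lceil c_0/\alpha\rceil,\qquad M=2^{\lceil2c_0\log_2N\rceil}.$$

For large $N$ we have $K\le N^\alpha$, so the conditions of Theorem 3.1 and Lemma 4.1 hold.

Let $\lambda_j=K^{-2j}/\eta$, and let $\ell$ be the first index with $\lambda_\ell\le\sigma$. Then

$$\ell+1=O\Big(\frac{\alpha\log N}{\log\log N}\Big),\qquad K^{\ell+1}\le K^2\sqrt{\kappa/\eta}.\tag{4.2}$$

At level $j$, Algorithms 1 and 2 both use batches of size $b_j=(24K^{2j})^2$. For $j\ge1$, let $I_j$ be the ideal solver for $\lambda_j$-tasks. Let $I_0(p,v)=v$. This is an $\eta$-solver, because $\|v-z^*\|\le D/\lambda_0$.

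Draw independent uniform strings $s_1,\dots,s_\ell$ once. The string $s_j$ holds the randomness for $2^{k-1}$ independent runs of $\mathtt{Accel}^{I_{j-1}}$. Each run takes $J$ batches and $J$ keys from it.

---
**Algorithm 3** $\mathtt{Solve}_j(\mathcal T;\mathrm{key})$.

If $j=0$, return $v$. Otherwise return $\mathtt{Round}(S_k(\mathcal T))$ for the given key, where $S=\mathtt{Accel}^{\mathtt{Solve}_{j-1}}$. The calls to $S$ read their batches and keys from $s_j$. Every invocation of $\mathtt{Solve}_j$ starts again at the beginning of $s_j$.

---

**Lemma 4.2.** *Make $O(\log N)$ calls to $\mathtt{Solve}_\ell$ with fresh keys, each task being a function of the earlier outputs. With probability at least $0.95$, the outputs are those that $I_\ell$ would give with the same keys.*

*Proof.* Let $s_{\ell+1}$ be the list of fresh keys. We build a reference forest whose nodes are (task, key) pairs. Its roots are the calls that would be made if $I_\ell$ answered them.

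To *expand* a node of level $j\ge1$, run Algorithm 3 on it using $s_j$, but answer its recursive calls with $I_{j-1}$. These calls are its children. The node is *good* if its expansion returns $I_j(\text{task};\text{key})$.

We claim that the task and key of a level-$j$ node are functions of $s_{j+1},\dots,s_{\ell+1}$, and that its key is uniform and independent of its task. This is clear for roots. For any other node, the parent is a function of $s_{j+2},\dots,s_{\ell+1}$, by induction. Expanding the parent reads $s_{j+1}$ once, in a fixed order, and reads no lower string. So the child's key is a fixed segment of $s_{j+1}$, while its task depends only on the parent and on earlier segments. This proves the claim.

Conditionally on a node's task, its key and $s_j$ are therefore independent and uniform. By Lemma 4.1, $\mathtt{Accel}^{I_{j-1}}$ is an $\eta$-solver. Theorem 3.1 shows that the node is bad with probability at most $N^{O(1)-2c_0}$.

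There are $O(\log N)(2^kJ)^\ell$ nodes. By (4.2), $J^\ell=N^{O(1)}$ and $2^{k\ell}=N^{O(c_0/\log\log N)}\le N$ for large $N$. None of the $O(1)$ exponents depends on $c_0$. So for large $c_0$, all nodes are good with probability at least $0.95$.

On this event, induction upward from level 0 shows that $\mathtt{Solve}_j$ agrees with $I_j$ at every node. □

### 4.3 Proof of Theorem 1

A *stage* starts from a point $x$, draws new strings, and repeats

$$x\leftarrow\mathtt{Solve}_\ell\big((x,\ x-\nabla f(x)/\lambda_\ell);\ \text{fresh key}\big).$$

The center of this task is $x$, and $R_{\lambda_\ell}$ at least halves the distance to $x^*$. With $I_\ell$ in place of $\mathtt{Solve}_\ell$, each step therefore multiplies $[\![x-x^*]\!]$ by at most $0.6$. We take $O(\log N)$ steps, enough to shrink it by a factor $10\kappa$.

By Markov's inequality and Lemma 4.2, with probability at least $0.9$ the stage shrinks $\|x-x^*\|$ by a factor $2\kappa$. In that case it halves $\|\nabla f(x)\|$. We keep the result of a stage only if the gradient norm has halved.

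After $t=\lceil\log_2(\kappa/\varepsilon)\rceil$ successful stages we have an $\varepsilon$-solution. Among $2t$ stages, more than $t$ fail with probability at most $1/5$.

**Bits.** A key has $O(2^k\log N)$ bits. So a stage uses $O(\ell\,4^kJ\log N)=(\log N)^{O(1/\alpha)}$ bits.

**Gradients.** One call to $\mathtt{Solve}_\ell$ makes at most $(2^kJ)^{\ell-j+1}$ moves with batch size $b_j$. Each costs

$$2\min\{n,b_j\}\le2n^{3/4}b_j^{1/4}\le10\,n^{3/4}K^j$$

gradients. Since $J\ge K$, the call costs at most $10\ell\,n^{3/4}(2^kJ)^{\ell+1}$.

Because $\alpha\ge1/\log\log N$, we have $2^kJ/K=(\log N)^{O(1)}$. Then (4.2) gives $(2^kJ)^{\ell+1}=N^{O(\alpha)}\sqrt\kappa$. Adding the full gradients, and summing over calls and stages, proves Theorem 1. Counting moves in place of gradients gives the parallel bound of Section 1.3. □

## 5 The Dependence on the Dimension Is Necessary

Our instance is a chain with one *decoy* coordinate per seed at every level. The components sampled by a seed tie its decoy to the true coordinate, and the ratio between them doubles at each link. After $O(r)$ links the decoy is large enough to switch the chain off. The components that this seed does not sample restore convexity.

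Notation in this section and in Appendix A is local, and $c,C$ denote absolute constants. For $k\ge3$ and $w>0$, let

$$\Phi(u,w)=u(1-w/u)^k\ \text{ if }u>w,\qquad\Phi(u,w)=0\ \text{ otherwise.}$$

This is the perspective of $\Phi(\cdot,1)$, whose second derivative for $u>1$ is $k(k-1)(1-1/u)^{k-2}/u^3$. So $\Phi$ is convex and $C^2$. Direct differentiation gives $0\le\Phi_u\le1$, $|\Phi_w|\le k$, and $\varphi:=\Phi_u(20k,20)\ge1/2$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. For a set $Q\subseteq[n]$ with $|Q|\le n/2$, let

$$\pi_i(Q)=\frac{n}{n-|Q|}\mathbf 1[i\notin Q].$$

These weights lie in $[0,2]$, and their average over $i$ is 1.

**Lemma 5.1.** *Let $Q_1,\dots,Q_m\subseteq[n]$ have size at most $n/(2k)$. Let $0<\theta\le1$ and $\Theta=\mathrm{diag}(\theta,2\theta)$. There are functions $\Lambda_1,\dots,\Lambda_n$ of $x,y_1,\dots,y_m\in\mathbb R^2$ with the following properties.*

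1. *Each $\Lambda_i$ is $Ck^2$-smooth and vanishes on the ball of radius $\theta/2$.*
2. *Their average becomes convex after adding $Ck^2e^{-ck}\|\cdot\|^2$.*
3. *If $y=0$ and $x_1-x_2=20k$, the gradient of the average is $(\varphi,-\varphi)$ in $x$ and zero in $y$.*
4. *If $i\in Q_s$ and $\|y_s-\Theta x\|\le\theta$, then $\nabla_{y_s}\Lambda_i=\Theta\nabla_x\Lambda_i$. If also $\theta=1$, both sides are zero.*

### 5.1 The Chain

Let $m=2^r$, $h=\lceil r/2\rceil+2$ and $k=\lceil C\log\kappa\rceil$. Let $P$ be the largest even integer for which $H=Ph$ satisfies $Ck^3H^2\le\kappa$. The hypotheses of Theorem 2 ensure that $P\ge2$ and $n\ge2k$. We show that $T=\frac P2\lfloor\frac n{2k}\rfloor$ queries do not suffice, which implies the theorem.

Split time into windows of $\lfloor n/(2k)\rfloor$ queries. Let $Q_{s,p}$ be the set of indices that seed $s$ uses in window $p$. It is empty for $p>P/2$.

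The coordinates are $x_0$ and, for each level $t\in[H]$, the scalars $x_t,y_{t,1},\dots,y_{t,m}$. Level $t=(p-1)h+j$ with $j\in[h]$ belongs to *block* $p$ and has $\theta_t=2^{j-h+1}$. Note that $m\theta_1^2\le1$. For $0\le t<H$, the link $G_{t,i}$ joins levels $t$ and $t+1$.

- If both levels lie in block $p$, then $G_{t,i}$ is $\Lambda_i$ with parameter $\theta_t$ and the sets $Q_{s,p}$.
- If $t=(p-1)h$, it is the *entry link*
$$\Phi\Big(x_t-x_{t+1}-\theta_1\sum_s\big(1-\pi_i(Q_{s,p})\big)y_{t+1,s},\ 20\Big).$$

Entry links are convex and $Ck^2$-smooth. They also satisfy property 3, because $1-\pi_i$ averages to zero.

Let $z^*$ be the point with $x_t^*=20k(H-t)$ and $y^*=0$. Define

$$g_i=\sum_{t<H}A_tG_{t,i}-\Big(2\sum_{t\ge0}x_t^*\Big)x_0,\qquad A_t=\frac2\varphi\sum_{t'>t}x_{t'}^*\le40kH^2.$$

Each coordinate occurs in at most two links, so $g_i$ is $L_0$-smooth with $L_0=O(k^3H^2)$. By property 2 and the choice of $k$, the function $\frac1n\sum_ig_i+\|\cdot\|^2$ is 1-strongly convex. By property 3, its gradient vanishes at $z^*$.

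Let $V_{s,p}$ be the subspace defined by three conditions:

- $y_{t,s}=\theta_tx_t$ throughout block $p$;
- $x_{ph}=0$;
- all coordinates of later blocks vanish.

These subspaces increase with $p$.

**Lemma 5.2.** *If $i\in Q_{s,p}$ and $\mathrm{dist}(z,V_{s,p})<\theta_1/4$, then $g_i(z)=g_i(\Pi z)$, where $\Pi$ is the projection onto $V_{s,p}$.*

*Proof.* It suffices to show that $\nabla g_i\in V_{s,p}$ throughout this neighborhood. The linear term and the earlier links involve only unconstrained coordinates. The entry link of block $p$ respects the first condition, since $\pi_i(Q_{s,p})=0$.

The links inside block $p$ respect it by property 4. The last of them has $\theta=1$, so it contributes nothing to $x_{ph}$. All later links vanish here, by property 1 and because $\Phi(u,20)=0$ for $u\le20$. □

### 5.2 Proof of Theorem 2

Let $d_0=1+(m+1)H$, and let $U\in\mathbb R^{d\times d_0}$ be a uniformly random isometry. Set

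$$f_i(z)=\zeta\Big(\frac{\|z\|}{4\kappa}\Big)g_i(U^\top z)+\|z\|^2+C'L_0(\|z\|-\kappa)_+^2.$$

**The instance is valid.** We have $g_i(0)=0$ and $\|\nabla g_i(0)\|=O(L_0)$, so the first term is $O(L_0)$-smooth. The cutoff acts only where $\|z\|\ge2\kappa$, and there the last term has Hessian at least $C'L_0$. For a large constant $C'$, the average $f$ is thus 1-strongly convex. By the choice of $P$, each $f_i$ is $\kappa$-smooth and $\|z^*\|\le\kappa/2$. So the minimizer is $Uz^*$.

**The algorithm stays near its subspace.** Fix all coins of the algorithm, and hence its seed $s$. Let $\Pi_p$ project onto $V_{s,p}$. Consider a modified run, in which queries in window $p$ are answered with $g_i(\Pi_pU^\top z)$ in place of $g_i(U^\top z)$.

Each query $z$ in window $p$ is then a function of $U\Pi_p$. So is the output, with $p=P/2$. Given $U\Pi_p$, the restriction of $U$ to $V_{s,p}^\perp$ is a uniform isometry into $(UV_{s,p})^\perp$. Whenever $\|z\|\le4\kappa$, this gives

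$$\mathbb E\big[\mathrm{dist}(U^\top z,V_{s,p})^2\,\big|\,U\Pi_p\big]\le\frac{16\kappa^2d_0}{d-d_0}.$$

We have $T\le n\kappa$, $\theta_1\ge2^{-r}$ and $d\ge(2^rn\kappa)^C$. By Markov's inequality and a union bound, all these distances are below $\theta_1/4$ with probability at least $0.9$.

On this event every modified answer is the true answer. This follows from Lemma 5.2 when $\|z\|\le4\kappa$, and from the cutoff otherwise. So the true run coincides with the modified one.

**The output is inaccurate.** An output of norm above $4\kappa$ is not a $\frac14$-solution. Points of $V_{s,P/2}$ have $x_t=0$ for $t\ge H/2$, and these levels carry at least $1/8$ of $\|z^*\|^2$. Any other output $z$ therefore satisfies

$$\|z-Uz^*\|\ge\|U^\top z-z^*\|\ge\|z^*\|/\sqrt8-1>\|z^*\|/4.$$

Averaging over the coins, there is a fixed $U$ on which the algorithm succeeds with probability at most $0.1$. □

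# Appendix

## A Proof of Lemma 5.1

Fix a smooth function $E\ge0$, compactly supported in $(0,\infty)$, such that $t+E(t)=17$ on $[\frac19,16]$. Define

$$\rho_s=(\|y_s\|-\theta/2)_+^2,\qquad\psi_s=\big(1-\zeta(\rho_s/\theta^2)\big)\Theta y_s,\qquad X=x+\sum_s\psi_s,$$

$$u=X_1-X_2,\qquad w=20\Big(1+\sum_s\rho_s\Big).$$

Where $u>0$, also define

$$e_s=20\theta^2\|X\|^2E\Big(\frac{\rho_s}{\theta^2\|X\|^2}\Big),\qquad\hat w=w+\sum_se_s,\qquad\omega_s=\frac{e_s}u,\qquad\omega_0=1-\frac{\hat w}u.$$

With $Q_0=\emptyset$, let

$$\Gamma_i=u\,\zeta(\hat w/u)\sum_{a\in\{0,\dots,m\}^k}\pi_i(Q_{a_1}\cup\dots\cup Q_{a_k})\,\omega_{a_1}\cdots\omega_{a_k},$$

and let $\Gamma_i=0$ where $u\le0$. For a large constant $C_1$, set

$$\Lambda_i=\Gamma_i+C_1k\sum_s\pi_i(Q_s)\rho_s.$$

The function $\Gamma_i$ is supported in the closed set $\Omega=\{w\le u\}$, on which $u\ge20$. Since $\sum_{a=0}^m\omega_a=1-w/u$ and the weights average to 1,

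$$\frac1n\sum_i\Lambda_i=\zeta(\hat w/u)\,\Phi(u,w)+C_1k\sum_s\rho_s.\tag{A.1}$$

**Basic estimates.** Primes denote derivatives along a line traversed at unit speed. All gradients are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

We have $|\rho_s'|\le2\sqrt{\rho_s}\|y_s'\|$ and $0\le\rho_s''\le2\|y_s'\|^2$. If $\|y_s\|\ge\theta$, then also $\rho_s''\ge\|y_s'\|^2$.

The map $\psi_s$ vanishes for $\rho_s\le\theta^2/2$ and is linear for $\rho_s\ge\theta^2$. In between, $\theta\le\|y_s\|\le2\theta$. Hence

$$\|\psi_s\|\le6\rho_s,\qquad\|\psi_s'\|\le C\sqrt{\rho_s}\|y_s'\|,\qquad\|\psi_s''\|\le C\rho_s''.\tag{A.2}$$

On $\Omega$, these bounds and $u\le\sqrt2\|X\|$ give

$$\|X\|\ge14,\qquad\|X-x\|\le0.3u\le\|X\|/2,\qquad\|X'\|\le C\sqrt u,\qquad\|X''\|\le C.\tag{A.3}$$

Put $\nu=\theta^2\|X\|^2$. By (A.3), $|\nu'|\le C\nu/\sqrt u$ and $|\nu''|\le C\nu/u$. On the support of $e_s$, the quantities $\nu$ and $\rho_s$ are within a constant factor of each other. There the function $\nu E(\rho_s/\nu)$ has first partial derivatives $O(1)$ and second partial derivatives $O(1/\rho_s)$. So

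$$e_s\le C\rho_s,\qquad|e_s'|\le C\Big(\sqrt{\rho_s}\|y_s'\|+\frac{\rho_s}{\sqrt u}\Big),\qquad|e_s''|\le C\Big(\|y_s'\|^2+\frac{\rho_s}u\Big).$$

Summing over $s$ with Cauchy–Schwarz, we obtain on $\Omega$

$$\hat w\le Cw,\qquad\|\omega'\|_1\le C/\sqrt u,\qquad\|\omega''\|_1\le C/u.\tag{A.4}$$

The same derivative bounds hold for $w/u$ and $\hat w/u$.

**Property 1.** Where $\hat w\le u$, the vector $\omega$ is nonnegative and $\|\omega\|_1\le1$. The polynomial in $\Gamma_i$ has coefficients in $[0,2]$. By (A.4), its value and first two derivatives are bounded by $2$, $Ck/\sqrt u$ and $Ck^2/u$. The product rule and (A.3) give $|\Gamma_i''|\le Ck^2$. The remaining term of $\Lambda_i$ is $Ck$-smooth.

On the ball of radius $\theta/2$, every $\rho_s$ is zero and $u<20$. So $\Lambda_i$ vanishes there.

**Property 2.** Convexity of $\Phi$ and (A.2) give

$$\big(\Phi(u,w)\big)''\ge\Phi_uu''+\Phi_ww''\ge-Ck\sum_s\rho_s''.$$

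Thus $\Phi(u,w)+C_1k\sum_s\rho_s$ is convex for large $C_1$.

This function differs from (A.1) by $(1-\zeta(\hat w/u))\Phi(u,w)$, which is supported in $\Omega\cap\{\hat w\ge u/2\}$. On that set $w/u\ge c$, by (A.4). Differentiating twice, with (A.3) and (A.4), bounds the second derivative of the difference by $Ck^2(1-c)^{k-2}$.

**Property 3.** Near such a point we have $\rho_s=0$, $X=x$, $\hat w=w=20$ and $\hat w/u<1/2$. So (A.1) equals $\Phi(x_1-x_2,20)$ there.

**Property 4.** Since $\pi_i(Q_s)=0$, the second term of $\Lambda_i$ depends on neither $x$ nor $y_s$. Outside $\Omega$ there is nothing more to prove.

On $\Omega$, (A.3) gives $\|X\|/2\le\|x\|\le3\|X\|/2$. Together with $\|y_s-\Theta x\|\le\theta$ and $\|X\|\ge14$, this yields

$$\theta\|X\|/3<\sqrt{\rho_s}<4\theta\|X\|.\tag{A.5}$$

So near the point, $\psi_s=\Theta y_s$ and $20\rho_s+e_s=340\,\theta^2\|X\|^2$. Moreover, every monomial containing $\omega_s$ has coefficient zero, because $i\in Q_s$. Hence $\Gamma_i$ locally depends on $(x,y_s)$ only through $x+\Theta y_s$. This proves $\nabla_{y_s}\Lambda_i=\Theta\nabla_x\Lambda_i$.

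If $\theta=1$, then (A.5) would give $u\ge20\rho_s>u^2$, which contradicts $u\ge20$. So the point lies outside $\Omega$, and both gradients vanish. □

## References

[1] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

[2] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. NeurIPS, 2022.

[3] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[4] R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. ICML, 2015.

[5] E. Gat and S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC, 2011.

[6] W. M. Hoza and A. R. Klivans. Preserving randomness for adaptive algorithms. RANDOM, 2018. arXiv:1611.00783.

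[7] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. STOC, 2022.

[8] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. NIPS, 2015.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[10] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[11] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 1992.

[12] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[14] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[15] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
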